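# Polynomially Many Scripts Suffice for MDL Clustering of Sets, Strings and Trees with Fixed Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we show that only polynomially many templates, or *scripts*, can occur in a minimum description length (MDL) clustering of a website, and that a list containing all of them can be computed in deterministic polynomial time. Pages may be sets of terms, token sequences, or ordered trees aligned top-down. We assume fixed encoding costs per script and per unmatched node, and nothing about the pages. Using the list, we cluster any website in polynomial time to within a constant number of bits per page of the optimum. The constant tends to $\log_2 e$ as the average size of an optimal cluster grows. We also find the exact mode of an edit-distance kernel density of fixed bandwidth in polynomial time, including the Levenshtein kernel over a fixed alphabet. For sets of terms, when a page must contain its script, we determine the exact exponent in the number of possible modes.

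## Categories and Subject Descriptors

H.2.8 [**Database Management**]: Data Mining

## General Terms

Algorithms, Theory

## Keywords

structural clustering, minimum description length, edit distance

## 1. INTRODUCTION

A large website is usually the output of a few scripts, and an extraction system has to group the pages by script before it can learn wrappers. Blanco, Dalvi and Machanavajjhala [3] turned this task into an optimization problem: find the scripts that give the shortest description of the site. They treat a page as a set of terms. They solve the problem when each page has one term, prove it NP-hard when the cost of a term is part of the input, and give a fast heuristic with no guarantee in general.

The main obstacle to a guarantee is that the scripts are not given. Any intersection of pages is a candidate, and there can be exponentially many. Real pages are harder still, since they are sequences and trees. In [3], the order of the subterms of a url token is discarded for lack of a way to align them. Indeed, finding the best script for one *given* cluster of sequences is the NP-hard longest common subsequence problem [15].

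**Our Contributions** We show that almost all candidates can be ruled out in advance, even for sequences and trees. The MDL objective splits a cluster whenever many of its pages prefer another script. The scripts that survive this test are polynomially many, and we can list them without knowing the clusters. To our knowledge, the best previously available route to the guarantees below was exhaustive search in quasi-polynomial time.

Let $N$ be the number of pages and $n$ the input size. Encoding costs are fixed constants throughout, and trees are aligned top-down. Our results are as follows.

1. We compute, in polynomial time, one list that contains every script of every optimal clustering. It also contains every *mode*, i.e. every script that maximizes an edit-distance kernel density for some weighting of the pages. There are $N^{O(1)}$ modes, however large the pages are (Theorem 2).

2. In the set model of [3], with cost $\alpha$ per data term, there are at most $N^{1/(1-2^{-\alpha})}$ modes, and this exponent is optimal (Theorem 1).

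3. The list also exists for Levenshtein distance over a fixed alphabet. Over unbounded alphabets, that distance can have $N^{\Omega(\log N)}$ modes (Theorem 3).

4. If a script costs $c$ and an optimal clustering has $k$ clusters, we find a clustering within $\log_2 e+c\frac kN\ln\frac Nk$ bits per page of the optimum in polynomial time. Given $k$, we find an optimal one in time $n^{O(k)}$ (Theorem 4).

5. We find exact modes in polynomial time, and reduce the rate-distortion problem for the pages to a convex program of polynomial size (Theorem 5).

The degrees of our polynomials depend on the costs and are large. We make no claim about practical running times.

## 2. OVERVIEW

This section describes the problem and the main idea informally.

### 2.1 Why Order Matters

Consider the following tokenized urls:

$u_1$ : `hotel Rome reviews`

$u_2$ : `hotel New York reviews`

$u_3$ : `reviews of hotel chains`

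If tokens are tagged with positions, $u_1$ and $u_2$ no longer share *reviews*. If positions are dropped, all three urls share the same two terms. The subsequence `hotel reviews` describes exactly the first two. So we want scripts that are aligned with pages, and the alignments are unknown.

### 2.2 Why Few Scripts Matter

Storing a page as its own script costs about $\log N$ bits. Hence a useful script can be obtained from some reference page by $O(\log N)$ repairs. This leaves $n^{O(\log N)}$ candidates, because each repair can be anywhere.

Now compare the reference with a second page of the same script. If nearly all pages deviated from the script in the same way, we could improve the script. So each repair is exposed, with constant probability $\delta$, as a disagreement between the two pages.

Suppose there are $M$ useful scripts. Naming one takes $\log M$ bits, spread over its repairs. A second page, with some advice on how to align it, takes $O(\log N)$ bits and saves a $\delta$ fraction of that cost. Thus
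$$\log M\le O(\log N)+(1-\delta)\log M,$$
and $M$ is polynomial. Most of the work lies in keeping the advice to a constant number of bits per edit.

## 3. PROBLEM DEFINITION

Let $W$ be a collection of $N\ge2$ pages, possibly with repetitions. A *page* is an ordered forest with labeled nodes. A *script* is any ordered forest over the labels that occur in $W$. We write $|w|$ for the number of nodes, and $n=N+\sum_w|w|$. Logarithms are to base 2.

An *alignment* of $w$ and $y$ is a partial matching between their nodes that preserves labels and preorder, in which two matched nodes are either both roots or have parents matched to each other. Let $m(w,y)$ be the size of a maximum alignment. It is computable in polynomial time by dynamic programming [18]. We write $y\preceq w$ if $m(w,y)=|y|$.

Fix rational parameters $\alpha>0$, $\beta>0$ and $c\ge0$. We also allow $\beta=\infty$, with $\infty\cdot0=0$. Hidden constants may depend on these parameters. With $m=m(w,y)$, define
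$$d(w,y)=\alpha(|w|-m)+\beta(|y|-m),\qquad \Delta(w,y)=|w|+|y|-2m.$$
So a data node costs $\alpha$, and a script node missing from the page costs $\beta$. The quantity $\Delta$ is the least number of leaf insertions and deletions that turn $w$ into $y$, and hence is a metric.

A *clustering* $C$ is a partition of $W$ into clusters $W_1,\dots,W_k$ of sizes $n_i$, with a script $y_i$ for each. Define
$$mdl(C)=ck+\sum_i n_i\log\frac N{n_i}+\sum_i\sum_{w\in W_i}d(w,y_i).\tag{1}$$

PROBLEM 1. (MDL-CLUSTERING) *Given $W$, find a clustering of minimum $mdl$.*

For nonnegative weights $\lambda=(\lambda_w)$, not all zero, define the kernel density
$$F_\lambda(y)=\sum_{w\in W}\lambda_w2^{-d(w,y)}.$$

PROBLEM 2. (BEST-SCRIPT) *Given $W$ and rational $\lambda$, find a script that maximizes $F_\lambda$.*

Both optima exist, since $d(w,y)\to\infty$ as $|y|\to\infty$. We call a script a *mode* of $W$ if it maximizes $F_\lambda$ for some real $\lambda$.

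### 3.1 Instantiating Webpages

**Sets of terms.** Write the terms in a fixed order, as isolated nodes. For $\beta=\infty$, the best script of a cluster is the intersection of its pages, and Eq. (1) is the objective of [3].

**Token sequences.** A sequence is a forest of isolated nodes, and $m$ is the length of a longest common subsequence. For $\beta=\infty$, scripts are common subsequences. A finite $\beta$ allows optional tokens.

**DOM trees.** Here alignments are top-down mappings, of the kind used in web extraction [17].

In all three cases the number of labels is unrestricted.

## 4. PROPERTIES OF OPTIMAL SCRIPTS

We isolate a property that covers both problems. The lemmas of this section are proved in Appendix A.

**Stability**

Let $A=2^\alpha$, $B=2^\beta$ and $\gamma=\min(\alpha,\beta)$. For $\eta\ge0$, put
$$p=\frac{2^\eta A-1}{AB-1},\qquad q=\frac{2^\eta B-1}{AB-1}.$$
For $\beta=\infty$, we take the limits $p=0$ and $q=2^\eta/A$. At $\eta=0$ we have $p+q<1$, because $A,B>1$. So we can fix rationals $\eta\in(0,\gamma/2]$ and $\delta>0$ with
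$$p+q\le1-3\delta.\tag{2}$$
Let $r=\lceil(2/\gamma)\log(N/\delta)\rceil$, so that $2^r=N^{O(1)}$.

DEFINITION 1 (STABLE SCRIPT). *A script $y$ is stable if, for some $\lambda$, we have $F_\lambda(y)>0$ and $F_\lambda(y')\le2^{\eta\Delta(y,y')}F_\lambda(y)$ for all scripts $y'$.*

Every mode is stable. The *witness* of a stable script is the distribution $\mu(w)=\lambda_w2^{-d(w,y)}/F_\lambda(y)$ on pages. For every $y'$, it satisfies
$$\mathbb E_{w\sim\mu}\,2^{d(w,y)-d(w,y')}\le2^{\eta\Delta(y,y')}.\tag{3}$$

**No Popular Edit**

The next lemma is a weighted counterpart of the large component effect of [3].

LEMMA 4.1. *Let $y$ be stable, and draw $w$ from its witness.*

*(a) $\Pr[\Delta(w,y)>r]\le\delta$.*

*(b) If $y^+$ is $y$ with one leaf added, then $\Pr[m(w,y^+)>m(w,y)]\le q$.*

*(c) For each node $v$ of $y$, the probability that some maximum alignment leaves $v$ unmatched is at most $p$.*

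*(d) If $y\preceq y'$ and $|y'|=|y|+s$, then $\Pr[m(w,y')\ge m(w,y)+s]\le2^{-\alpha s/2}$.*

**From Clusters to Stable Scripts**

The scripts of an optimal clustering are nearly stable once the costs are halved.

LEMMA 4.2. *There is a constant $D$ such that every script of an optimal clustering is within $\Delta$-distance $D$ of a script that is stable for the costs $(\alpha/2,\beta/2)$.*

## 5. FINDING ALL OPTIMAL SCRIPTS

We start with sets, where the counting argument gives the exact exponent. Sec. 5.2 treats forests, and Sec. 5.3 treats substitutions.

### 5.1 A Special Case : Sets of Terms

THEOREM 1. *Let the pages be sets and let $\beta=\infty$. Then $W$ has at most $N^{1/(1-2^{-\alpha})}$ modes. For every $\alpha>0$, this exponent is the best possible.*

PROOF. Let $\theta=2^{-\alpha}$. A mode is a set $S$, its witness $\mu$ is supported on pages containing $S$, and Eq. (3) holds with $\eta=0$. Taking $y'=S\cup\{t\}$ and $y'=w$ gives
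$$\Pr\nolimits_\mu[t\in w]\le\theta\quad(t\notin S),\qquad \mu(w)\le\theta^{|w\setminus S|}.$$

Suppose there are $M$ modes. Reveal a uniformly random one, term by term. Let $\rho_t$ be the probability that $t$ is omitted, given the decisions on earlier terms. Along any mode $S$,
$$\prod_{t\in S}(1-\rho_t)\prod_{t\notin S}\rho_t=1/M.$$

For a page $w$, run a modified process. It omits every $t\notin w$, and omits each $t\in w$ with probability $\theta\rho_t$. It aborts if its decisions agree with no mode. Let $Q_w(S)$ be the probability that it produces the mode $S$. Since $1-\theta\rho\ge(1-\rho)^\theta$, for $S\subseteq w$ we have
$$Q_w(S)=\prod_{t\in S}(1-\theta\rho_t)\prod_{t\in w\setminus S}\theta\rho_t\ \ge\ \mu(w)\prod_{t\in S}(1-\rho_t)^\theta\prod_{t\in w\setminus S}\rho_t .$$
By Jensen's inequality, $\mathbb E_\mu\prod_{t\in w\setminus S}\rho_t\ge\prod_{t\notin S}\rho_t^{\theta}$. Hence $\sum_wQ_w(S)\ge M^{-\theta}$. Summing over the modes gives $N\ge M^{1-\theta}$.

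For tightness, fix integers $u>j\ge1$ with $j/u\le\theta$. In a large universe, let the pages be the complements of all $(u-j)$-sets. Let $S$ be the complement of a $u$-set, and give weight 1 to the pages containing $S$ and 0 to the rest. Adding $S$ to a script never lowers $F_\lambda$. Adding $s$ further terms to $S$ multiplies $F_\lambda$ by at most $\theta^{-s}(j/u)^s\le1$. So every such $S$ is a mode, and there are $\Omega(N^{u/(u-j)})$ of them. Now let $j/u$ approach $\theta$. □

For example, at $\alpha=2$ the maximum number of modes is $\Theta(N^{4/3})$.

### 5.2 The General Case : Sequences and Trees

The algorithm has three ingredients.

**1. Predictable Words**

A *predictor* is a function that maps a word to a guess for its next letter. Given a finite family $\Pi$ of predictors, a word $x_1\cdots x_t$ is *predictable* if there is a distribution on $\Pi$ with
$$\Pr\nolimits_\pi[\pi(x_1\cdots x_{j-1})=x_j]\ge\delta\quad\text{for every }j\le t.$$
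The distribution may depend on the word. Prefixes of predictable words are predictable, and predictability can be tested by a linear program.

LEMMA 5.1. *At most $(2^t|\Pi|)^{1/\delta}$ words of length $t$ are predictable.*

**2. Repair Words**

We write a tree as a string: the label of its root, the strings of its children, and a closing symbol common to all labels. A forest is written as the strings of its trees, followed by infinitely many closing symbols as padding. Every position outside the padding opens or closes one node. We identify a forest with its string.

LEMMA 5.2. *If $\Delta(w_0,y)\le r$, there are strings $z_0=w_0,z_1,\dots,z_t=y$, with $t\le2r$, such that the following holds. If $i_s$ is the first position where $z_{s-1}$ and $y$ differ, then $z_s$ arises from $z_{s-1}$ by deleting the symbol at $i_s$ or by inserting $y[i_s]$ there. Moreover, $i_1\le\dots\le i_t$.*

Fix one such sequence, and let $o_s$ be "delete" or the inserted symbol. We call $(i_1,o_1,\dots,i_t,o_t)$ the *repair word* of $y$ from $w_0$. The intermediate strings need not be forests. For $w_0\in W$, all the positions $i_s$ are $O(n+r)$.

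**3. Pages as Predictors**

LEMMA 5.3. *For each $w_0\in W$, we can construct in polynomial time a family $\Pi(w_0)$ of $N2^{O(r)}$ polynomial-time predictors, for which the repair word of every stable $y$ with $\Delta(w_0,y)\le r$ is predictable.*

Lemmas 5.1 and 5.2 are proved in Appendix A. Lemma 5.3 is the main step, and is proved in Appendix B.

**Algorithm 1** LISTSCRIPTS

```
Input: W, a collection of pages
Output: a list containing every stable script
for each w0 in W do
    X[0] ← {empty word}
    for j = 1 to 4r do
        X[j] ← the predictable words x·π(x), x in X[j-1], π in Π(w0)
    end for
    for each even j and each x in X[j] do
        apply the repairs x to w0; output the result if it is a forest
    end for
end for
```

THEOREM 2. *Fix $\alpha,\beta,c$. Any $N$ pages have $N^{O(1)}$ modes. A deterministic polynomial-time algorithm computes a list $\mathcal L$ that contains every mode and every script of every optimal clustering.*

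PROOF. By Lemma 4.1(a), a stable script is within distance $r$ of some page $w_0$. By Lemma 5.3, its repair word and all prefixes of that word are predictable. So Algorithm 1 outputs it. By Lemma 5.1, each $X[j]$ has at most $(2^{4r}N2^{O(r)})^{1/\delta}=N^{O(1)}$ words. This bounds the output size and shows that the running time is polynomial.

To cover optimal clusterings, run the algorithm again with costs $(\alpha/2,\beta/2)$, and add all scripts within distance $D$ of an output. There are $n^{O(1)}$ of these, and Lemma 4.2 applies. □

### 5.3 Incorporating Substitutions

So far, replacing a token has counted as a deletion and an insertion. Under Levenshtein distance it is a single edit, and the alphabet size becomes important.

THEOREM 3. *Let pages and scripts be strings, and let $d$ be $\alpha$ times the Levenshtein distance, for fixed $\alpha$ and $c$. Over any fixed alphabet, the conclusions of Theorem 2 hold. Over unbounded alphabets, there are collections of $N$ strings with $N^{\Omega(\log N)}$ modes.*

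The proof is in Appendix C.

## 6. USING THE LIST

The results of this section hold for forests, and for Levenshtein distance over a fixed alphabet.

### 6.1 Clustering

THEOREM 4. *Fix $\alpha,\beta,c$, and let $C^*$ be an optimal clustering with $k$ clusters.*

*(a) In deterministic polynomial time, without knowing $k$, we can find $C$ with*
$$mdl(C)\le mdl(C^*)+N\log e+ck\ln(N/k).$$

*(b) Given $k$, we can find an optimal clustering in time $n^{O(k)}$.*

The error in (a) is at most $\log e+c/e$ bits per page. It is $\log e+o(1)$ bits per page when $k=o(N)$.

PROOF. (a) We adapt the local search of Gupta, Lee and Li [10]. A page $w\in W_i$ has
$$share(w)=c/n_i+\log(N/n_i)+d(w,y_i),$$
and the shares sum to $mdl(C)$. Define
$$\psi(s)=\sum_{j=1}^s\Big(\frac cj+\log\frac Nj\Big),\qquad \Phi(C)=\sum_i\Big(\psi(n_i)+\sum_{w\in W_i}d(w,y_i)\Big).$$
A *move* takes a nonempty set $X$ of pages out of their clusters and makes it a new cluster with a script $y\in\mathcal L$. Its *gain* is
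$$\sum_{w\in X}\big(share(w)-d(w,y)\big)-\psi(|X|).$$
The summands of $\psi$ decrease, so removing $s$ pages from a cluster of size $n_i$ lowers its $\psi$ by at least $s(c/n_i+\log(N/n_i))$. Hence a move lowers $\Phi$ by at least its gain.

For each $y$ and each size $|X|$, the best move is found by sorting. We round the terms so that all gains are accurate to within $1/4$. We start with every page as its own script, and make moves while some computed gain exceeds 1. Initially $\Phi=N(c+\log N)$, and $\Phi\ge0$ always. So there are $O(N\log N)$ moves.

At the end, all gains are at most $5/4$. By Theorem 2, each cluster $(W_i^*,y_i^*)$ of $C^*$ is an available move. Summing over these moves,
$$mdl(C)\le\sum_i\Big(\psi(|W_i^*|)+\tfrac54+\sum_{w\in W_i^*}d(w,y_i^*)\Big).$$
From $s!\ge e(s/e)^s$ and $5/4<\log e$, we get
$$\psi(s)+\tfrac54\le c+c\ln s+s\log(N/s)+s\log e.$$
Finally, $\sum_i\ln|W_i^*|\le k\ln(N/k)$ by concavity.

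(b) Try all choices of $k$ scripts from $\mathcal L$ and all cluster sizes. Each choice leaves a minimum-cost assignment problem. Costs can be compared exactly, because a fixed power of $2^{mdl}$ is a rational number of polynomial length. □

### 6.2 Modes and Soft Clustering

For a distribution $\omega$ on pages and a distribution $\rho$ on scripts, define
$$G(\rho)=-\sum_w\omega(w)\log Z_w(\rho),\qquad Z_w(\rho)=\sum_y\rho(y)2^{-d(w,y)}.$$
This is a soft version of Eq. (1) without the script cost. Minimizing $G$ is the standard Lagrangian form of the rate-distortion problem for $\omega$ [2].

THEOREM 5. *For fixed costs, BEST-SCRIPT can be solved exactly in polynomial time. For every $\omega$, the convex function $G$ attains its minimum over all distributions on scripts at a distribution supported on $\mathcal L$.*

PROOF. For the first claim, evaluate $F_\lambda$ on $\mathcal L$. The values lie in a fixed number field, so they can be compared exactly in polynomial time.

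For the second, let $\rho^*$ minimize $G$ among distributions on $\mathcal L$. Every page is a mode, so $G(\rho^*)$ is finite. Put $\lambda_w=\omega(w)/Z_w(\rho^*)$ on the support of $\omega$, and $\lambda_w=0$ elsewhere. First-order optimality gives $F_\lambda\le1$ on $\mathcal L$. Since $\mathcal L$ contains a maximizer of $F_\lambda$, we have $F_\lambda\le1$ everywhere. By Jensen's inequality, every $\rho$ satisfies
$$G(\rho^*)-G(\rho)\le\log\sum_y\rho(y)F_\lambda(y)\le0.\qquad\square$$

## 7. RELATED WORK

Our objective comes from [3], and is a form of entropy-constrained vector quantization [5]. MDL pattern mining is surveyed in [9], and its search methods are largely heuristic. Zhang et al. [19] cluster records into common-subsequence patterns by greedy merging. Reis et al. [17] cluster webpages by a top-down tree edit distance.

Minimum entropy set cover was introduced by Halperin and Karp [11]. Cardinal, Fiorini and Joret showed that the greedy algorithm solves it within $\log e$ bits (see [4]). That algorithm needs the sets, or a way to search them, which is what Theorem 2 supplies here. The potential in Theorem 4 is Rosenthal's, as used for set cover in [10].

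Finding the mode of a kernel density has been studied in Euclidean space [13, 14]. In high dimension, those algorithms are approximate and quasi-polynomial, and [14] asks whether polynomial time is possible for any natural kernel. Theorem 5 answers the analogous question for edit kernels of fixed bandwidth. It does not address Euclidean kernels. In contrast, minimizing the *sum* of edit distances is NP-hard [6].

The closest technique is due to Marx [16]. For substring problems under Hamming distance, he compares the input with a reference string and locates the corrections using fractional covers and the entropy bound of Friedgut and Kahn [8]. His count for $t$ corrections has a factor $t^{O(t)}$, which is superpolynomial at $t=\Theta(\log N)$. Lemma 5.1 is a sequential form of that bound, with a factor $2^{O(t)}$. Following matches along a diagonal is standard in string matching [12], and Lemma 4.2 uses Ekeland's variational argument [7]. The modes in Theorem 1 are the sets with a weighted link that is $2^\alpha$-spread, in the sense of the sunflower literature [1].

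## 8. CONCLUSIONS

For fixed encoding costs, the search over scripts in MDL clustering reduces to a polynomial list, for sets, sequences and trees aligned top-down. This gives clusterings within a constant number of bits per page of the optimum, and exact modes. We leave open the best exponent for sequences and trees, and the extension to tree edits that insert internal nodes.

# APPENDIX

## A. PROOFS OF LEMMAS

PROOF OF LEMMA 4.1. (a) Eq. (3) with $y'=w$ gives $\mu(w)2^{d(w,y)}\le2^{\eta\Delta(w,y)}$ on the support of $\mu$. Since $d\ge\gamma\Delta$, we get $\mu(w)\le2^{-\gamma\Delta(w,y)/2}$. So the pages beyond distance $r$ have total mass at most $N2^{-\gamma r/2}\le\delta$.

In the other parts, let $x$ be the probability in question.

(b) Passing to $y^+$ lowers $d$ by $\alpha$ on the event, and raises it by $\beta$ otherwise. By Eq. (3), $xA+(1-x)/B\le2^\eta$, so $x\le q$.

(c) If $\beta=\infty$, the witness is supported on pages $w\succeq y$, so $x=0$. Otherwise, delete from $y$ a fixed leaf of the subtree at $v$. This leaf is unmatched whenever $v$ is. So the deletion lowers $d$ by $\beta$ on the event, and raises it by at most $\alpha$ otherwise. Hence $xB+(1-x)/A\le2^\eta$, and $x\le p$.

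(d) On the event, $d$ drops by $\alpha s$. So $x2^{\alpha s}\le2^{\eta s}$, and $\eta\le\alpha/2$. □

PROOF OF LEMMA 4.2. Let $X$ be a cluster of an optimal clustering, with script $y$. Fix a script $y'$ and put $g(w)=d(w,y)-d(w,y')$.

Suppose a fraction $x>0$ of $X$ has $g\ge t$, and move these pages to a new cluster with script $y'$. The binary entropy of $x$ is at most $x\log(e/x)$, so $mdl$ changes by at most
$$c+x|X|\big(\log(e/x)-t\big).$$
This is nonnegative by optimality, and $x|X|\ge1$. Hence $x\le e2^{c-t}$. For uniform $w\in X$, it follows that
$$\mathbb E\,2^{g(w)/2}\le\int_0^\infty\min(1,e2^c/u^2)\,du=2\sqrt{e2^c}=:\Gamma.$$

Let $F$ be the kernel density for the halved costs, with weights $2^{d(w,y)/2}$ on $X$ and 0 elsewhere. We have shown that $F(y')\le\Gamma F(y)$ for all $y'$.

Let $\eta'$ be the stability constant for the halved costs, and let $y^*$ maximize $F(y')2^{-\eta'\Delta(y,y')}$. By the triangle inequality, $y^*$ is stable. Also,
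$$F(y)\le F(y^*)2^{-\eta'\Delta(y,y^*)}\le\Gamma F(y)2^{-\eta'\Delta(y,y^*)}.$$
So $D=(\log\Gamma)/\eta'$ suffices. □

PROOF OF LEMMA 5.1. Each letter of a predictable word is the guess of some predictor, so the number $M$ of such words of length $t$ is finite. Assume $M\ge1$. Let $P(a\mid u)$ be the probability that a uniformly random one continues with $a$, given the prefix $u$. Set it to 0 for prefixes that do not occur. For $\pi\in\Pi$ and $J\subseteq\{1,\dots,t\}$, put
$$Q_{\pi,J}(x)=\prod_{j\in J}\mathbf 1[x_j=\pi(x_{<j})]\prod_{j\notin J}P(x_j\mid x_{<j}).$$
Each $Q_{\pi,J}$ has total mass at most 1.

For a predictable $x$, the nonnegative numbers $-\log P(x_j\mid x_{<j})$ sum to $\log M$. By averaging, some $\pi$ is correct on a set $J$ that carries at least a $\delta$ fraction of this sum. Then $Q_{\pi,J}(x)\ge M^{\delta-1}$. Summing over $x$ gives $M^\delta\le2^t|\Pi|$. □

PROOF OF LEMMA 5.2. Consider the least number of symbols that must be deleted, from $z$ and $y$ together, to make them equal. For $z=w_0$ it is at most $2r$, since we can delete the unmatched nodes.

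Suppose $z$ and $y$ first differ at $i$. By the usual exchange argument, some optimal set of deletions leaves their common prefix alone. It must then delete $z[i]$ or $y[i]$. In the first case, delete $z[i]$. In the second, insert $y[i]$ into $z$ at position $i$. Either step lowers the number of deletions needed and keeps the common prefix. □

## B. PAGES AS PREDICTORS

We prove Lemma 5.3. A predictor will consist of a page and $O(r)$ bits of advice. Fix a constant integer $K\ge2$ with
$$\sum_{j\ge0}2^{-\alpha\max(K,j)/4}\le\delta.\tag{4}$$

**Walks**

A *walk* moves two pointers through the strings $y$ and $w$. A step is either a *match*, which advances both over equal symbols, or a *skip*, which advances one over a complete subtree. There are finitely many skips. Every walk defines an alignment. Every alignment comes from a walk that skips its maximal unmatched subtrees.

At any moment, the innermost open nodes on the two sides are matched to each other, or both are absent. This gives an *exchange rule*. If the pointers are at the starts of subtrees $Y$ and $T$, we may discard all pairs that involve $Y$ or $T$, and add any alignment of $Y$ with $T$. The result is an alignment, and the earlier steps are unaffected.

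LEMMA B.1. *Some maximum alignment has a walk that never skips when both pointers are at the starts of identical subtrees.*

PROOF. Among walks of maximum alignments, take one whose sequence of step types is lexicographically first, with matches before skips. Suppose it skips one of two such copies of a tree $T$. At most $|T|$ pairs involve the copies. By the exchange rule, we can match the copies to each other without loss. This gives an earlier walk, a contradiction. □

Fix such a walk for each page $w$ with $\Delta(w,y)\le r$. Let its skips have string lengths $\ell_1,\dots,\ell_\tau$, so that $\sum_k\ell_k\le2r$. Skip $k$ is made with the script pointer at position $b_k$. It is followed by *run* $k$, a possibly empty sequence of matches. This run starts at script position $a_k$ and matches $y[j]$ with $w[j+f_k]$. Run 0 has $a_0=1$ and $f_0=0$, and
$$(a_k,f_k)=\begin{cases}(b_k,\ f_{k-1}+\ell_k)&\text{for a skip in the page,}\\(b_k+\ell_k,\ f_{k-1}-\ell_k)&\text{for a skip in the script.}\end{cases}$$
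Let $g_k$ be the first $j\ge a_{k-1}$ with $y[j]\ne w[j+f_{k-1}]$, and let $g_{\tau+1}=\infty$. By Lemma B.1,
$$b_k\le g_k<b_k+\ell_k.\tag{5}$$

**The advice**

Let $(i_1,o_1,\dots,i_t,o_t)$ be the repair word of $y$. For each skip, the advice gives its side, and gives $\ell_k$ and $g_k-b_k$ in unary. By Eq. (5), this takes $O(r)$ bits. It determines all the offsets $f_k$. For each $s\le t$, the advice also gives:

- the least $k\ge0$ with $g_{k+1}\ge i_s$;
- the index of the run containing $i_s$, if that position is matched;
- the rank of $i_s$ among the skipped script positions, if it is skipped;
- $O(1)$ further bits, which say which case applies and carry the bounded data requested below.

Each of the first three items forms a nondecreasing sequence of at most $2r$ integers in $[0,2r]$. So each takes $O(r)$ bits in total.

The family $\Pi(w_0)$ has one predictor for each page and each advice string of the resulting length. The family does not depend on $y$. A predictor follows the rules below, and returns a default letter if they cannot be carried out or yield a position outside the $O(n+r)$ range of Sec. 5.2. Scans stop once both strings contain only closing symbols, so they take polynomial time.

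For a stable $y$, draw $w$ from its witness and supply the correct advice. If $\Delta(w,y)>r$, use an arbitrary predictor. This has probability at most $\delta$, and all events below exclude it. We show that each letter is guessed correctly with probability at least $\delta$.

**Guessing an operation**

If $o_s$ is "delete" or the closing symbol, the advice says so. Otherwise $o_s=y[i_s]$ opens a node, and the predictor already knows $i_s$. If this node is matched in run $k$, the predictor returns $w[i_s+f_k]$. By Lemma 4.1(c), the total probability of failure is at most $p+\delta\le1-\delta$.

**Guessing a position**

Write $i=i_s$ and $z=z_{s-1}$. The predictor computes $z$ from $w_0$ and the earlier letters. Recall that $z$ agrees with $y$ before $i$, and $z[i]\ne y[i]$.

The advice gives the least $k$ with $g_{k+1}\ge i$. Since $g_1,\dots,g_k<i$, the predictor finds them in turn by scanning $z$, in place of $y$, against $w$. It thereby obtains $b_1,a_1,\dots,b_k,a_k$. There are two cases.

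- If $i<a_k$, then $b_k\le g_k<i<a_k$, so skip $k$ jumps over $i$ in the script. The rank in the advice determines $i$.
- If $i\ge a_k$, let $h$ be the first $j\ge a_k$ with $z[j]\ne w[j+f_k]$, or $\infty$ if there is none. Then $h\ge i$. If $i-a_k\le K$ or $h-i\le K$, the advice gives this difference, which determines $i$.

We call $w$ *blind* in the remaining case, which is
$$a_k<i-K\quad\text{and}\quad w[j+f_k]=z[j]\ \text{ for all } a_k\le j\le i+K.\tag{6}$$

LEMMA B.2. *The probability that $w$ is blind is at most $p+q+\delta$.*

PROOF. Let $\mathcal P$ consist of $i$ and of all positions $b<i$ where $y$ opens a node that is not closed before $i$. Call $b\in\mathcal P$ *short* if $z$, read from $b$, begins with the string of a tree, of length at most $K$. Such a string covers position $i$, and so it lies within $(i-K,i+K)$. These notions do not depend on $w$.

Let $w$ be blind. By Eq. (6), $g_{k+1}=i$. So there is a skip at $b=b_{k+1}$, of length $\ell$, with $a_k\le b\le i<b+\ell$. The string $y[b..i-1]$ is a proper prefix of the skipped subtree, on whichever side that subtree lies. Hence $b\in\mathcal P$.

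*Long page skips.* Let $E_0$ be the event that $w$ is blind, this skip is in the page, and $b$ is not short. Put $L_b=\max(K,i-b)$. On $E_0$, Eq. (6) shows that the skipped string is longer than $L_b$ and begins with $z[b..b+L_b-1]$. The nodes opened in this prefix form a tree $U_b$ with at least $L_b/2$ nodes, which does not depend on $w$. If we insert $U_b$ into $y$ just before position $b$, we can match all of it into the skipped subtree and keep all existing pairs. By Lemma 4.1(d), a given $b$ therefore contributes probability at most $2^{-\alpha L_b/4}$. By Eq. (4), $\Pr[E_0]\le\delta$.

It remains to bound the other blind pages by $p+q$.

*No short position.* The skip is then in the script and covers $i$. So the node that $y$ opens or closes at $i$ is unmatched. This has probability at most $p$, by Lemma 4.1(c).

*Some short position.* Let $b^*$ be the first short position, and let $T$ be the tree that $z$ spells there. Consider three events.

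- $E_1$: the walk skips a copy of $T$ in the page while the script pointer is at $b^*$.
- $E_2$: $y$ opens a subtree at $b^*$ whose root is matched to the root of a copy of $T$.
- $E_3$: the node that $y$ opens or closes at $b^*$ is unmatched.

Every blind page outside $E_0$ lies in one of them. If $b>b^*$, then $a_k<b^*<b\le i$. So $b^*$ is an opening position in run $k$, and Eq. (6) gives $E_2$. If $b\le b^*$ and the skip is in the page, then $b$ is short, so $b=b^*$, and Eq. (6) gives $E_1$. If $b\le b^*$ and the skip is in the script, it covers $b^*$, which gives $E_3$.

By Lemma 4.1(c), $\Pr[E_3]\le p$. Also $\Pr[E_1]\le q$, by Lemma 4.1(b) applied to inserting the root of $T$ as a leaf just before $b^*$. If $E_2$ is empty, we are done. Otherwise $y$ opens a subtree $Y$ at $b^*$. The strings of $Y$ and $T$ both cover position $i$ and differ there, so $Y\ne T$. We absorb $E_2$ into one of the other two bounds.

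Suppose $Y\not\preceq T$. Fix a maximum alignment of $Y$ with $T$, and a node $v$ of $Y$ that it leaves unmatched. On $E_2$, the exchange rule lets us use this alignment without loss. On $E_3$, all of $Y$ is unmatched. So on $E_2\cup E_3$ some maximum alignment leaves $v$ unmatched, and $\Pr[E_2\cup E_3]\le p$.

Suppose $Y\preceq T$. Fix a tree $Y^+\preceq T$ obtained by adding one leaf to $Y$. Let $y^+$ be $y$ with $Y$ replaced by $Y^+$. On $E_1\cup E_2$, the pointers are at some moment at the starts of $Y$ and of a copy of $T$, and at most $|Y|$ pairs involve these two subtrees. By the exchange rule, we can replace those pairs by $|Y|+1$ pairs that match $Y^+$ into $T$. So $m(w,y^+)>m(w,y)$, and $\Pr[E_1\cup E_2]\le q$.

In both cases, $\Pr[E_1\cup E_2\cup E_3]\le p+q$. □

Including the pages beyond distance $r$, a position is guessed wrongly with probability at most $p+q+2\delta$. By Eq. (2), this is at most $1-\delta$. This proves Lemma 5.3. □

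## C. LEVENSHTEIN DISTANCE

We prove Theorem 3. Here $\Delta$ is the Levenshtein distance, $d=\alpha\Delta$, and $B=A$.

**Fixed alphabets**

Pad the strings with infinitely many copies of a new symbol. Lemmas 4.1(a), 4.2, 5.1 and 5.2 hold with the same proofs, a substitution counting as two deletions in the last of these. It remains to prove Lemma 5.3 for suitable $\eta$ and $\delta$.

A walk now has matches, substitutions, and skips of one symbol. We take an optimal walk that matches whenever the current symbols agree [12]. Define $a_k,b_k,f_k,g_k$ as before, with a substitution advancing both pointers. Then $g_k=b_k$. The advice gives the type of each edit and, for each $s$, the least $k$ with $g_{k+1}\ge i_s$. It also gives every $o_s$ outright. Since the alphabet is fixed, this takes $O(r)$ bits.

To guess $i=i_s$, the predictor computes $a_k\le i$ and returns the first mismatch $h\ge i$, as in Appendix B. If $h\ne i$, the next edit is made with the script pointer at $i$ and the page pointer at the symbol $z[i]$. That edit skips the page symbol, substitutes it, or skips $y[i]$. Call these disjoint events $E_1$, $E_2$ and $E_3$, and let $\sigma$ be the probability that none occurs.

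A single edit of $y$ raises any distance by at most 1. Inserting $z[i]$ before $y[i]$ lowers the distance on $E_1$, and deleting $y[i]$ lowers it on $E_3$. So Eq. (3) gives $\Pr[E_1],\Pr[E_3]\le p$.

If $E_2$ is nonempty, replace $y[i]$ by $z[i]$. This lowers the distance on $E_2$. It does not raise it on $E_3$, where the symbol is skipped. It does not raise it on $E_1$ either: we can match the two copies of $z[i]$, which saves one edit and adds at most one to the rest of the walk. By Eq. (3),
$$(A-1)\Pr[E_2]\le(1-1/A)\sigma+2^\eta-1.$$
Combining the three bounds,
$$2\sigma\ge1-2p-\frac{2^\eta-1}{A-1}.$$
As $\eta\to0$, the right side tends to $(A-1)/(A+1)>0$. So we can fix $\eta\le\alpha/2$ and $\delta>0$ for which $\sigma\ge2\delta$. After removing the pages beyond distance $r$, each guess is correct with probability at least $\delta$. The proof of Theorem 2 now applies.

**Unbounded alphabets**

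Let $R$ be large, and let $L=\lceil A^{R+1}/(A-1)\rceil$. For each position $j\le R$, create $2^R$ *public* symbols. For each of them, create $L$ pages of length $R$ with that symbol at position $j$. All other positions hold *private* symbols, each used only once. Then $N=R2^RL=2^{\Theta(R)}$.

Let $y$ be any of the $2^{R^2}$ strings that have one of the public symbols of position $j$ at every position $j$. Give weight 1 to the $RL$ pages that share a symbol with $y$, and 0 to the rest. These pages are at distance $R-1$ from $y$, so $A^RF_\lambda(y)=LRA$.

Consider any $y'$, and write $\max(R,|y'|)=R+t$. Suppose $y'$ contains $s$ distinct symbols of $y$ and $s'\le R+t-s$ distinct private symbols. Its distance from a page is at least $R+t$ minus the number of symbols they share. Since $x\mapsto A^x-1$ is superadditive,
$$A^RF_\lambda(y')\le A^{-t}L(sA+R-s)+A^{1-t}(A^{s'}-1).$$
If $t=0$ and $s=R$, the right side is $LRA$. Otherwise, the first term is at most $LRA-L(A-1)$, and the second is at most $A^{R+1}\le L(A-1)$. So every such $y$ is a mode, and there are $2^{R^2}=N^{\Omega(\log N)}$ of them. □
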